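# A SHORT PROOF THAT TOUR PARTITIONING BEATS THE FACTOR 2 FOR UNIFORM RANDOM CUSTOMERS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $n$ unit-demand customers be placed independently and uniformly in the unit square, and let the depot be fixed. Bompadre, Dror and Orlin (2007) proved that iterated tour partitioning, applied to an optimal traveling salesman tour, is a $(2-\hat c)$-approximation with probability tending to 1, for some constant $\hat c>0$. We give a short, self-contained proof with $\hat c=0.04$, valid for all vehicle capacities at once and with an exponentially small failure probability. Its main step ranks the customers of a route by their distance from the depot and adds up one triangle inequality per unit of capacity. The proof needs no limit theorem for the traveling salesman problem and no structural property of optimal solutions. It extends to any fixed number of fixed depots. A better ratio, 1.55, is known through a longer argument.

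*Keywords:* Vehicle routing; iterated tour partitioning; radial bound; random Euclidean instances

2020 Mathematics Subject Classification: Primary 68W40; Secondary 90B06

## 1. Introduction

### 1.1. Tour partitioning with random customers

An instance of the unit-demand vehicle routing problem (VRP) consists of a depot, $n$ customers and an integer capacity $Q\ge1$. A route leaves the depot, serves at most $Q$ customers and returns. The task is to serve each customer once, using routes of least total length.

The iterated tour partitioning (ITP) heuristic of Haimovich and Rinnooy Kan [5] (see also [1]) cuts a traveling salesman tour into routes. When the tour is optimal, the result costs at most twice the optimum, and in the worst case the factor 2 cannot be lowered [7].

For independent uniform customers in the unit square, Bompadre, Dror and Orlin [3, Theorem 2] showed that the ratio is at most $2-\hat c$ with probability tending to 1, however $Q$ depends on $n$. They obtained $\hat c=0.0046$ and stated that $0.015$ is attainable. Their proof combines four ingredients: a quadratic lower bound, a choice of optimal solution with well-filled vehicles, an estimate of the worst placement of crowded customers along a route, and the limit theorem of Beardwood, Halton and Hammersley [2].

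Two later analyses improved the constant. Mathieu and Zhou [8] reached the ratio 1.915 by weighing the gap between the largest and the average distance to the depot on a route against the cost of visiting its outermost customers. Nie and Zhou [10] reached 1.55 for a sweep algorithm and noted that their analysis also covers ITP. They cut an optimal solution along a circle, reconnect the outer pieces by an Euler tour, and apply [2] to the region outside the circle. Their numerical constant also requires a computer verification.

Our aim is a simpler proof of the theorem of [3]. The paper makes three contributions.

1. We prove a deterministic inequality for every metric instance (Lemma 3). If the customers in a set $S$ are at distance at least $\delta$ from each other and from the depot, then the classical bound on ITP improves by $\delta|S|^2/(2n)$.
2. For uniform customers, a fixed depot and an optimal input tour, we deduce the ratio 1.96 for all $Q$ simultaneously. The failure probability is at most $2e^{-n/100}$ once $n$ exceeds an explicit threshold that depends on the depot (Theorem 1). The proof consists of Lemmas 1–5 and quotes no outside result.
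3. We obtain the same ratio, with probability tending to 1, for a fixed number of fixed depots (Theorem 2).

We do not reach the ratio 1.55 of [10].

The closest precedent for our lower bound is due to Mömke and Zhou [9]. In the shortest-path metric of an unweighted graph, they show that the optimum exceeds the radial cost by at least $n/2-n/(2Q^2)$. They then combine this with the ITP bound much as we do in Lemma 3. Their proof counts vertices at each integer distance from the depot. Our Lemma 2 has a slightly weaker correction term in their setting, but it holds in any metric and requires only some of the customers to be separated.

The idea of charging a route for the trip out to a given radius, plus the travel beyond that radius, appears in [8] and [10]. What shortens the argument here is to let each customer supply its own radius and then add the resulting inequalities. Lemma 1 is from [1] and [5], Lemma 4 is the strip method of Few [4], and Lemma 5 reveals the customers one at a time, as in [3, Lemma 6].

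Section 2 contains the deterministic bounds and Section 3 proves the main theorem. Section 4 treats several depots, and Section 5 is a summary.

### 1.2. Notation

The depot is $y$, and $\ell(x)$ is the distance from customer $x$ to $y$. The *radial cost* is
$$R=\frac2Q\sum_x\ell(x),$$
where the sum runs over all $n$ customers. We write $c(\mathrm{VRP})$ for the optimal cost, $c(\mathrm{ITP})$ for the cost of the heuristic, and $T$ for the length of a shortest tour through the depot and all customers. The heuristic is applied to a shortest tour unless another tour is specified.

## 2. Lower bounds on the optimal cost

In this section the distances may come from any metric.

We first recall the heuristic. Its input is a tour $(y,i_1,\dots,i_n,y)$. For each $t\in\{1,\dots,Q\}$ it forms a solution by deleting every edge $(i_j,i_{j+1})$ with $j\equiv t \pmod Q$ and joining both ends of that edge to the depot. It returns the cheapest of these $Q$ solutions.

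**Lemma 1.** ([1], [5].) *We have $T\le c(\mathrm{VRP})$. If ITP is applied to a tour of length $H$, then $c(\mathrm{ITP})\le R+(1-1/Q)H$.*

*Proof.* Concatenating the routes of an optimal solution and shortcutting gives the first claim.

For the second, add the costs of the $Q$ solutions. Each edge between two customers is deleted in exactly one of them. The total therefore consists of $Q-1$ copies of the tour and two depot edges for each customer, so it equals $(Q-1)H+QR$. The cheapest solution costs at most the average. ∎

**Definition 1.** Let $\delta>0$. A set $S$ of customers is *$\delta$-separated* if its members are at distance at least $\delta$ from each other and from the depot.

A route or tour that visits $s$ members of such a set has length at least $s\delta$. Indeed, it travels at least $\delta$ to reach each of them from the preceding one, or from the depot.

The next lemma is the main step of the proof.

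**Lemma 2.** *If $S$ is $\delta$-separated, then*
$$c(\mathrm{VRP})\ \ge\ R+\frac{\delta|S|^2}{2n}-\frac{\delta|S|}{2Q}.$$

*Proof.* Consider a route of length $L$ that serves a set $A$ of $q$ customers, where $1\le q\le Q$. Let $z_0,\dots,z_{s-1}$ be the members of $A\cap S$, listed in nonincreasing order of distance from the depot. We write one inequality for each of the $Q$ units of capacity.

- For each $z_j$ we have $L\ge2\ell(z_j)+j\delta$. The route travels at least $\ell(z_j)$ before it first serves one of $z_0,\dots,z_j$, at least $j\delta$ to serve the other $j$, and at least $\ell(z_j)$ to return.
- For each of the other $q-s$ customers $x\in A$ we have $L\ge2\ell(x)$.
- For each of the $Q-q$ unused units we take $L\ge s\delta$, weakened to $L\ge\delta s^2/(2q)$.

Adding these inequalities gives
$$QL\ \ge\ 2\sum_{x\in A}\ell(x)+\frac{\delta s(s-1)}2+(Q-q)\frac{\delta s^2}{2q}
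\ =\ 2\sum_{x\in A}\ell(x)+Q\,\frac{\delta s^2}{2q}-\frac{\delta s}2 .$$
Divide by $Q$ and sum over the routes of a solution. Over these routes $\sum q=n$ and $\sum s=|S|$, so $\sum s^2/q\ge|S|^2/n$ by the Cauchy–Schwarz inequality. ∎

The negative term in Lemma 2 is absorbed by the factor $1-1/Q$ in Lemma 1. Small capacities therefore need no separate treatment.

**Lemma 3.** *If $S$ is $\delta$-separated and ITP is applied to a tour of length $H$, then*
$$c(\mathrm{ITP})\ \le\ c(\mathrm{VRP})+H-\frac{\delta|S|^2}{2n}.$$

*Proof.* Since $H\ge\delta|S|$, Lemma 1 gives $c(\mathrm{ITP})\le R+H-\delta|S|/Q$. Now bound $R$ by Lemma 2. ∎

## 3. Probabilistic analysis

Now let the customers $X_1,\dots,X_n$ be independent and uniform in $[0,1]^2$, with Euclidean distances. The depot $y$ is any fixed point of the plane, and $D$ is the largest distance from $y$ to a point of the square. It remains to show that the saving in Lemma 3 is a constant fraction of $T$.

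**Lemma 4.** *For every placement of the customers in the square, $T\le2\sqrt n+2+2D$.*

*Proof.* Divide the square into $k=\lceil\sqrt n\,\rceil$ horizontal strips of equal height. Follow their midlines in alternating directions, which takes length at most $k+1$. Visit each customer by a vertical round trip of length at most $1/k$. Joining the two ends of this path to the depot gives a closed walk of length at most $k+1+n/k+2D\le 2\sqrt n+2+2D$. ∎

**Lemma 5.** *Let $\delta=1/(3\sqrt n)$. With probability at least $1-2e^{-n/100}$, there is a $\delta$-separated set of at least $3n/4$ customers.*

*Proof.* Discard $X_i$ if it is at distance less than $\delta$ from one of $y,X_1,\dots,X_{i-1}$. The remaining customers form a $\delta$-separated set.

Given $X_1,\dots,X_{i-1}$, the probability that $X_i$ is discarded is at most the total area of $i$ discs of radius $\delta$, which is $\pi i/(9n)$. Let $N$ be the number of discarded customers. Conditioning successively, we get
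$$\mathrm E\big[(3/2)^N\big]\ \le\ \prod_{i=1}^n\Big(1+\frac{\pi i}{18n}\Big)\ \le\ e^{\pi(n+1)/36}.$$
Since $\pi/36<0.09$ and $\frac14\ln\frac32>0.1$, Markov's inequality gives
$$\mathrm P(N>n/4)\ \le\ e^{0.09(n+1)-0.1n}\ \le\ 2e^{-n/100}.\qquad∎$$

The main result follows.

**Theorem 1.** *Let $n\ge36(1+D)^2$ customers be independent and uniform in $[0,1]^2$, and let ITP be applied to a shortest tour. With probability at least $1-2e^{-n/100}$,*
$$c(\mathrm{ITP})\le1.96\,c(\mathrm{VRP})\qquad\text{for every }Q\ge1.$$
*In particular, for every fixed depot and every sequence of capacities $Q=Q(n)$,*
$$\lim_{n\to\infty}\mathrm P\left(\frac{c(\mathrm{ITP})}{c(\mathrm{VRP})}\le2-\hat c\right)=1\qquad\text{with }\hat c=0.04.$$

*Proof.* Suppose that the event of Lemma 5 occurs; this event does not depend on $Q$. Let $S$ be the separated set. Then
$$\frac{\delta|S|^2}{2n}\ \ge\ \frac{3\sqrt n}{32}.\tag{1}$$
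By Lemma 4 and the assumption on $n$, we have $T\le\frac73\sqrt n$. The saving (1) is therefore at least $\frac9{224}T\ge0.04\,T$. Lemma 3 and the inequality $T\le c(\mathrm{VRP})$ now give
$$c(\mathrm{ITP})\ \le\ c(\mathrm{VRP})+0.96\,T\ \le\ 1.96\,c(\mathrm{VRP}).\qquad∎$$

**Remark 1.** If the input tour has length at most $\alpha T$, where $\alpha\ge1$, the same proof gives the ratio $\alpha+0.96$.

**Remark 2.** Quoting [2] in place of Lemma 4 improves the constant. By that theorem, the length of a shortest tour through $n$ independent uniform points of the unit square, divided by $\sqrt n$, converges almost surely to a constant $\beta\le0.93$. Including the depot adds at most $2D$. Hence $T\le\frac{15}{16}\sqrt n$ with probability tending to 1, and the saving (1) is then at least $T/10$. The ratio is thus at most 1.9 with probability tending to 1, slightly below the 1.915 of [8].

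## 4. The multidepot problem

Theorem 1 has a multidepot counterpart in [3, Theorem 5], and our argument gives this too. Fix distinct depots $y_1,\dots,y_m$. A route may start at any depot and must return to it. Let $c(\mathrm{MDVRP})$ be the optimal cost.

The heuristic MDITP of [3] assigns each customer to its nearest depot. For each $j$, it then applies ITP to a shortest tour through $y_j$ and the customers assigned to $y_j$. Let $T_j$ be the length of that tour, and put $H=\sum_jT_j$.

The only new step is to compare $H$ with the optimum. We use the patching argument of Karp [6]. Fix a square $B$ that contains $[0,1]^2$ and all depots in its interior, and let $P$ be its perimeter.

**Lemma 6.** *Suppose that every customer has a unique nearest depot. If finitely many closed polygonal walks in $B$, each passing through a depot, visit all customers and have total length $W$, then $H\le W+3mP$.*

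*Proof.* Let $U_j$ be the set of points of $B$ having $y_j$ as a nearest depot. It is a convex polygon of perimeter at most $P$. Its interior contains $y_j$, the customers assigned to $y_j$, and no other depot.

Let $W_j$ be the length of the parts of the walks in the interior of $U_j$. These parts are closed walks through $y_j$ and arcs with both ends on the boundary of $U_j$. If there are arcs, list their ends in cyclic order, with repetitions, as $p_1,\dots,p_{2t}$. Add to the arcs the whole boundary and a second copy of the boundary stretches $p_1p_2,\ p_3p_4,\dots$. This adds length at most $2P$ and produces a connected graph with even degrees, which has an Euler tour.

Join this tour to $y_j$ by a round trip of length at most $P$, append the closed walks, and shortcut. This shows that $T_j\le W_j+3P$. The interiors of the $U_j$ are disjoint, so $\sum_jW_j\le W$. ∎

**Theorem 2.** *Let the depots be fixed and let the $n$ customers be independent and uniform in $[0,1]^2$. With probability tending to 1, we have $c(\mathrm{MDITP})\le1.96\,c(\mathrm{MDVRP})$ for every $Q\ge1$.*

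*Proof.* Redefine $\ell(x)$ as the distance to the nearest depot, and require a separated set to be at distance at least $\delta$ from every depot. The proof of Lemma 2 is unchanged. Applying Lemma 1 at each depot gives $c(\mathrm{MDITP})\le R+(1-1/Q)H$, and again $H\ge\delta|S|$. So Lemma 3 also holds.

In Lemma 5 there are now $i+m-1$ discs at step $i$. This multiplies the bound on the failure probability by the constant $e^{\pi(m-1)/18}$. Thus, with probability tending to 1,
$$c(\mathrm{MDITP})\ \le\ c(\mathrm{MDVRP})+H-\frac{3\sqrt n}{32}\qquad\text{for every }Q.\tag{2}$$

Put $C=3mP$. The hypothesis of Lemma 6 on nearest depots holds almost surely. Applying that lemma to an optimal solution gives $H-C\le c(\mathrm{MDVRP})$. Applying it to the walk of Lemma 4, with depot $y_1$, gives $H-C\le2\sqrt n+O(1)$. Since $3/32>2\cdot0.04$, for all large $n$ we have
$$\frac{3\sqrt n}{32}-C\ \ge\ 0.04\,(H-C).$$
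Substituting into (2), we obtain
$$c(\mathrm{MDITP})\ \le\ c(\mathrm{MDVRP})+0.96\,(H-C)\ \le\ 1.96\,c(\mathrm{MDVRP}).\qquad∎$$

## 5. Summary

In any metric, a $\delta$-separated set $S$ improves the classical bound on tour partitioning by $\delta|S|^2/(2n)$. For uniform customers in the unit square and a fixed depot, this saving is at least $3\sqrt n/32$ with high probability, while a shortest tour has length at most $2\sqrt n+O(1)$. These two facts give the theorem of Bompadre, Dror and Orlin with $\hat c=0.04$ for every capacity. One patching step extends it to a fixed set of depots.
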